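# A cube-root barrier for monotone top-$k$ data selection over noisy links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ agents can learn the $k$-th largest of their measurements by exchanging their current estimates over Gaussian links. We consider all monotone protocols, in which raising a received value never lowers an estimate, and we allow nonlinear updates and unlimited memory. Such a protocol can have error $O(t^{-\gamma})$ almost surely on every dataset if and only if $\gamma\le 1/3$. For protocols that are also monotone in the local datum and commute with shifts, we prove an exact test: a regular rate $\varepsilon(t)$ is attainable in this sense if and only if $\sum_t\varepsilon^3(t)/\log t=\infty$. With suitable step sizes, the two-time-scale algorithm analyzed by Zhang and Vasconcelos attains every such rate. The barrier is the price of probability one. For data of known range and any fixed positive failure probability, the same algorithm can reach every exponent below $1/2$.

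## 1. Introduction

A network that must forward only its $k$ most informative measurements can do so by agreeing on a threshold. Zhang and Vasconcelos (2022) take this threshold to be a sample quantile. They prove that a two-time-scale subgradient recursion, introduced by Lee et al. (2018), finds it almost surely over noisy links. They close with two questions: how fast does the recursion converge, and can other algorithms do better?

We address both questions for Gaussian noise and for protocols that keep two features of the recursion. The first is that an agent's message is its current threshold. The second is that the agent responds monotonically to what it hears. In this class the best almost sure exponent is $1/3$, and the original recursion reaches it once its step sizes are retuned. The reason is a speed limit. An agent that holds its estimate steady to within $\varepsilon$ needs about $\varepsilon^{-2}$ rounds to notice that its neighbors have moved by $\varepsilon$, so a consensus travels at speed about $\varepsilon^3$. If these speeds are summable, a consensus that early noise has put in the wrong place may never return.

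Decreasing gains for noisy consensus were studied by Kar and Moura (2007) and Rajagopal and Wainwright (2008). For smooth strongly convex costs, Reisizadeh et al. (2021) proved that a two-time-scale method has mean squared error $O(t^{-1/2})$. Wang et al. (2026) obtained squared errors of order nearly $t^{-1/3}$ on unbalanced directed graphs. These upper bounds do not apply to the piecewise linear quantile loss. Zhang and Vasconcelos (2024) accelerated top-$k$ selection by smoothing, with messages received exactly. Among lower bounds, Olshevsky and Tsitsiklis (2010) treat a class of smooth noiseless averaging rules. Ayaso et al. (2010) and Como and Dahleh (2009) allow coded messages and bound the exponent of an exponentially decaying error. A different cube root appears in Vives (1993), where the variance of Bayesian learners decays as $t^{-1/3}$.

Our lower bound is closest in technique to the delay bounds of quickest change detection (Lorden, 1971; Lai, 1998), from which we borrow a change of measure started at a critical time. Here the change is produced by the agents themselves, in closed loop. We handle this by applying one change of measure for each level that the consensus must cross, and integrating the costs over the levels. We know of no earlier rate lower bound for this class of protocols.

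## 2. Problem setup

Let $\mathcal G=([n],\mathcal E)$ be a connected undirected graph with $n\ge2$. Write $\mathcal N_i$ for the neighbors of agent $i$, $d_{\max}$ for the largest degree, and $N=2|\mathcal E|$ for the number of directed links. The Laplacian is $L$, and $\lambda_2$ is its smallest positive eigenvalue. Fix $1\le k\le n-1$. Agent $i$ holds a number $z_i$, and $\theta=\theta(z)$ is the $k$-th largest entry of the dataset $z\in\mathbb R^n$.

In round $t=0,1,\dots$, agent $j$ broadcasts its estimate $m_j(t)$ of $\theta$, and each neighbor $i$ receives
$$y_{ij}(t)=m_j(t)+v_{ij}(t).$$

**Assumption 1.** The variables $v_{ij}(t)$ are independent across directed links and rounds, and are Gaussian with mean zero and variance $\sigma^2>0$.

This assumption holds throughout. We write $v(t)\in\mathbb R^N$ for the noise in round $t$, and $\mathcal F_t$ for the $\sigma$-algebra generated by $v(s)$, $s<t$. The arrays $y_i$ and $v_i$ collect the values on the links entering $i$. Inequalities between arrays are entrywise. A scalar sequence is added to an array by adding its $s$-th term to every entry of round $s$.

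A *protocol* is a family of Borel maps
$$m_i(t)=\Phi_{i,t}(z_i,y_i),$$
where $\Phi_{i,t}$ reads only values received before round $t$. The maps may depend on $\mathcal G$, $k$ and $\sigma$. The error is
$$e(t)=\max_i|m_i(t)-\theta|.$$

A *rate* is a positive nonincreasing sequence $\varepsilon(t)\to0$. It is *regular* if $t^\gamma\varepsilon(t)$ is eventually nondecreasing for some $\gamma\in(0,1/2)$. A protocol *attains* $\varepsilon$ if $e(t)=O(\varepsilon(t))$ almost surely on every dataset. The implied constant may depend on the dataset and on the noise.

**Definition 1.** A protocol is *monotone* if each $\Phi_{i,t}$ is nondecreasing in $y_i$. It is *topical* if, in addition, each $\Phi_{i,t}$ is nondecreasing in $z_i$ and
$$\Phi_{i,t}(z_i+c,y_i+c)=\Phi_{i,t}(z_i,y_i)+c,\qquad c\in\mathbb R.$$
It is *$\varepsilon$-monotone* (respectively *$\varepsilon$-topical*) if there are a monotone (respectively topical) protocol $\Psi$ and a constant $K_0$ such that $|\Phi_{i,t}-\Psi_{i,t}|\le K_0\varepsilon(t)$ for all $i$, all $t$ and all arguments.

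The word topical is from Gunawardena and Keane (1995). The quantile is itself a topical function. So is every rule built from weighted averages, maxima, minima, medians, trimmed means and constant offsets of the datum and of past receptions. The tolerance $K_0\varepsilon(t)$ accommodates the overshoot of a subgradient step.

## 3. Distributed algorithm and main results

Fix $p\in\big(\frac{n-k}{n},\frac{n-k+1}{n}\big)$ and nonnegative step sizes $\alpha(t),\beta(t)$.

**Algorithm 1** (Lee et al., 2018; Zhang and Vasconcelos, 2022). Starting from $w_i(0)=z_i$, set
$$m_i(t)=w_i(t)-\alpha(t)\big(\mathbf 1(w_i(t)\ge z_i)-p\big),\tag{1}$$
$$w_i(t+1)=m_i(t)-\beta(t)\sum_{j\in\mathcal N_i}\big(m_i(t)-y_{ij}(t)\big).\tag{2}$$

Its *proximal version* replaces (1) by
$$m_i(t)=\operatorname{median}\{w_i(t)-(1-p)\alpha(t),\ z_i,\ w_i(t)+p\alpha(t)\}.\tag{3}$$

Our main result says that a protocol which can converge too fast must sometimes keep every threshold above all the data, so that no agent is selected.

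**Theorem 1.** *Let $\varepsilon$ be a rate, and suppose that one of the following holds:*

*(a) the protocol is $\varepsilon$-monotone and $\sum_t\varepsilon^3(t)<\infty$;*

*(b) the protocol is $\varepsilon$-topical and $\sum_{t\ge2}\varepsilon^3(t)/\log t<\infty$.*

*If $e(t)=O(\varepsilon(t))$ has positive probability on every dataset with distinct entries, then on every dataset $z$,*
$$\mathbf P\Big(\liminf_{t\to\infty}\ \min_i m_i(t)\ge\max_i z_i+1\Big)>0.\tag{4}$$
*Consequently, if $e(t)\to0$ almost surely on every dataset, then there is a dataset with distinct entries on which $\limsup_t e(t)/\varepsilon(t)=\infty$ almost surely.*

**Theorem 2.** *Let $\varepsilon$ be a regular rate. There is an integer $t_0$, depending only on $\mathcal G$, $p$ and $\varepsilon$, with the following properties. For every $a\ge1$, the step sizes*
$$\alpha(t)=a\,\frac{\varepsilon^3(t+t_0)}{\log(t+t_0)},\qquad\beta(t)=\frac{\varepsilon^2(t+t_0)}{\log(t+t_0)}\tag{5}$$
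*make Algorithm 1 $\varepsilon$-topical and its proximal version topical. For both versions:*

*(a) If $\sum_{t\ge2}\varepsilon^3(t)/\log t=\infty$, the algorithm attains $\varepsilon$.*

*(b) Whether or not this series diverges, for all $D,\delta>0$ there is an $a$ such that $e(t)=O(\varepsilon(t))$ with probability at least $1-\delta$ on every dataset with $\max_i z_i-\min_i z_i\le D$.*

Combining Theorem 1 with Theorem 2(a) gives the following.

**Corollary 3.** *On every connected graph and for every $1\le k\le n-1$:*

*(a) For $\gamma>0$, some monotone protocol attains $\varepsilon(t)=(t+1)^{-\gamma}$ if and only if $\gamma\le1/3$.*

*(b) Some topical protocol attains a regular rate $\varepsilon$ if and only if $\sum_{t\ge2}\varepsilon^3(t)/\log t=\infty$.*

*The same criteria hold for $\varepsilon$-monotone and $\varepsilon$-topical protocols, respectively. Algorithm 1 attains every rate that meets them.*

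## 4. Lower bound analysis

**Proof of Theorem 1.** Let $\Psi$ and $K_0$ be as in Definition 1. Fix a dataset $z$, and put $\xi_0=\max_i z_i+1$, $\xi_1=\xi_0+1$ and $J=[\xi_0,\xi_1]$. Part 1 shows that each agent is able to rest at any level $\xi\in J$. Part 2 bounds the cost of crossing all these levels and proves case (a). Part 3 gains the logarithm in case (b).

**Part 1: Resting at a wrong level.** For $\xi\in J$ and an integer $K\ge K_0$, define
$$A_i(\xi,K)=\big\{\Psi_{i,t}(z_i,\ \xi+K\varepsilon+v_i)\ge\xi-K\varepsilon(t)\ \text{ for all }t\ge0\big\}.$$
These events increase with $K$.

Since $z_i<\xi$ and $k\le n-1$, there is a dataset $z'$ with distinct entries such that $z'_i=z_i$ and $\theta(z')=\xi$. Run the protocol on $z'$ with the noise $v$, and mark this run by primes. By hypothesis, for some constant $K'$ there is positive probability that $|m'_j(t)-\xi|\le K'\varepsilon(t)$ for all $j$ and $t$. On this event, for $K\ge K'+K_0$, we have $y'_i\le\xi+K\varepsilon+v_i$ and hence
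$$\Psi_{i,t}(z_i,\xi+K\varepsilon+v_i)\ge\Psi_{i,t}(z_i,y_i')\ge m_i'(t)-K_0\varepsilon(t)\ge\xi-K\varepsilon(t).$$
Thus $\mathbf P(A_i(\xi,K))>0$ for large $K$. The arrays $v_i$ are independent, so the same is true of $A(\xi,K)=\bigcap_iA_i(\xi,K)$. We can therefore fix $K$ so that the Borel set
$$\Xi=\{\xi\in J:\mathbf P(A(\xi,K))>0\}$$
contains $\xi_1$ and has Lebesgue measure at least $0.99$.

Given a time $T$, a number $R$ and a sequence $u$ in $\mathbb R^N$, define a test input and its failure time by
$$\hat y^{\,\xi}_{ij}(s)=\begin{cases}R,&s<T,\\ \xi+K\varepsilon(s)+u_{ij}(s),&s\ge T,\end{cases}$$
$$\kappa_\xi(u)=\inf\Big\{t\ge T:\ \min_i\Psi_{i,t}(z_i,\hat y_i^{\,\xi})<\xi-K\varepsilon(t)\Big\}.$$
Whether $\kappa_\xi(u)\le t$ depends only on $u(s)$ for $T\le s<t$. The probability $\mathbf P(\kappa_\xi(v)<\infty)$ is nonincreasing in $R$. Let $q_T(\xi)$ be its limit as $R\to\infty$.

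Consider the $\mathcal F_T$-measurable event that $\xi+K\varepsilon(s)+v_{ij}(s)\le R$ for all links and all $s<T$. On it, $A(\xi,K)$ implies $\kappa_\xi(v)=\infty$ by monotonicity. Since $\kappa_\xi(v)$ is independent of $\mathcal F_T$, letting $R\to\infty$ gives
$$\mathbf P\big(A(\xi,K)\mid\mathcal F_T\big)\le1-q_T(\xi)\quad\text{a.s.}$$
By Lévy's zero-one law, the left side tends to $1$ almost surely on $A(\xi,K)$. Hence $q_T(\xi)\to0$ for every $\xi\in\Xi$. By bounded convergence, for every sufficiently large $T$ we can choose $R$ such that
$$\int_J\mathbf P(\kappa_\xi(v)<\infty)\,d\xi\le0.02,\qquad\mathbf P(\kappa_{\xi_1}(v)<\infty)\le0.02.\tag{6}$$
All further requirements on $T$ will depend only on $K$, $N$, $\sigma$ and $\varepsilon$.

**Part 2: The cost of crossing.** Now run the protocol on $z$. Given the past, each round of receptions is a nondegenerate Gaussian vector. So with positive probability, $y_{ij}(s)\ge R$ for all links and all $s<T$. Fix any realization of $v(0),\dots,v(T-1)$ with this property, and let $\mathbf P$ refer from now on to the remaining noise. The bounds (6) are unaffected. It suffices to show that the event in (4) has positive probability for each such realization. Suppose that it has probability zero.

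Put $M(t)=\min_i m_i(t)$ and
$$\rho_\xi=\inf\{t\ge T:M(t)<\xi-2K\varepsilon(t)\}.$$
If $\rho_\xi=\infty$, then $\liminf_t M(t)\ge\xi\ge\xi_0$. Thus, almost surely, $\rho_\xi<\infty$ for all $\xi\in J$. Define the $\mathcal F_s$-measurable shifts and their energies by
$$h_\xi(s)=\big(\xi+K\varepsilon(s)-M(s)\big)_+\,\mathbf 1(T\le s<\rho_\xi),$$
$$H_\xi(s)=\frac{N}{\sigma^2}h_\xi^2(s),\qquad H_\xi=\sum_{s\ge T}H_\xi(s).$$

We claim that
$$\kappa_\xi(v-h_\xi)\le\rho_\xi.\tag{7}$$
For $T\le s<\rho_\xi$ we have
$$y_{ij}(s)\ge M(s)+v_{ij}(s)\ge\xi+K\varepsilon(s)+v_{ij}(s)-h_\xi(s),$$
and for $s<T$ we have $y_{ij}(s)\ge R$. So before round $t=\rho_\xi$, the true receptions dominate the test input built from $u=v-h_\xi$. For an agent with $m_i(t)=M(t)$, this gives
$$\Psi_{i,t}(z_i,\hat y_i^{\,\xi})\le\Psi_{i,t}(z_i,y_i)\le M(t)+K\varepsilon(t)<\xi-K\varepsilon(t),$$
which proves (7).

For $T\le s<\rho_\xi$ we also have $\xi+K\varepsilon(s)-M(s)\le3K\varepsilon(s)$. The value $M(s)$ does not depend on $\xi$. Therefore, on every sample path,
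$$\int_JH_\xi(s)\,d\xi\le\frac N{\sigma^2}\int_0^{3K\varepsilon(s)}x^2\,dx=C\varepsilon^3(s),\qquad C=\frac{9NK^3}{\sigma^2}.\tag{8}$$

Draw $\xi$ uniformly from $J$, independently of the noise, and let $\bar{\mathbf P}$ be the joint law. By (7), $\kappa_\xi(v-h_\xi)$ is finite almost surely. Lemma 4 (Section 8), Jensen's inequality and (6) give
$$\bar{\mathbf P}(H_\xi\le1)\le\int_J\sqrt{\exp(1)\,\mathbf P(\kappa_\xi(v)<\infty)}\,d\xi\le\sqrt{0.02\exp(1)}<\frac14.\tag{9}$$
On the other hand, (8) and Markov's inequality give
$$\bar{\mathbf P}(H_\xi>1)\le C\sum_{s\ge T}\varepsilon^3(s).$$
In case (a) the right side is below $1/2$ for large $T$, which contradicts (9).

**Part 3: The logarithmic factor.** Assume case (b). Statements (6)–(9) remain valid. For $\xi\in J$ we have $z_i\ge z_i+\xi-\xi_1$ and $\hat y^{\,\xi}\ge\hat y^{\,\xi_1}+\xi-\xi_1$. Since $\Psi$ is topical,
$$\Psi_{i,t}(z_i,\hat y_i^{\,\xi})-\xi\ge\Psi_{i,t}(z_i,\hat y_i^{\,\xi_1})-\xi_1.$$
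Hence the single failure time $\kappa=\kappa_{\xi_1}$ satisfies $\kappa\le\kappa_\xi$, and (7) yields
$$\kappa(v-h_\xi)\le\rho_\xi\quad\text{for all }\xi\in J.\tag{10}$$
All levels now share one failure probability, and this probability must be spread over time.

Take $T=b_0^4$ with $b_0\ge2$ an integer, and divide the rounds $t\ge T$ into blocks $I_b=[b^4,(b+1)^4)$, $b\ge b_0$. The terms $\varepsilon^3(t)/\log t$ are nonincreasing and summable, so they are $o(1/t)$. For large $b_0$ we therefore have $\varepsilon^3(t)\le(\log t)/t$ for all $t\ge T$. Since $I_b$ contains at most $15b^3$ rounds,
$$\varepsilon(b^4)\le\frac{(4\log b)^{1/3}}{b^{4/3}},\qquad\sum_{s\in I_b}\varepsilon^3(s)\le\frac{60\log b}{b}.\tag{11}$$

Call $I_b$ *exceptional* if $\mathbf P(\kappa(v)\in I_b\mid\mathcal F_t)>b^{-1/2}$ for some $t\in I_b$. This event does not involve $\xi$. Doob's maximal inequality gives
$$\mathbf P(I_b\text{ is exceptional})\le b^{1/2}\,\mathbf P(\kappa(v)\in I_b).\tag{12}$$

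Let
$$\tau_\xi=\inf\{t\ge T:M(t)<\xi+K\varepsilon(t)\}.$$
Then $\tau_\xi\le\rho_\xi$, and $h_\xi$ vanishes outside $[\tau_\xi,\rho_\xi)$. Let $B$ be the index of the block containing $\tau_\xi$. Up to a null set, the following five events cover all outcomes.

*(i) $H_\xi\le1$ or $\kappa(v)<\infty$.* By (9) and (6), this has probability at most $0.27$.

*(ii) $\rho_\xi\notin I_B$.* Put $\mu_b=\min_{t\in I_b}M(t)$. If $B=b$ and $\rho_\xi\notin I_b$, then
$$\xi-2K\varepsilon(b^4)\le\mu_b<\xi+K\varepsilon(b^4).$$
For fixed noise, this confines $\xi$ to an interval of length $3K\varepsilon(b^4)$. The probability is therefore at most $3K\sum_{b\ge b_0}\varepsilon(b^4)$.

*(iii) $\rho_\xi\in I_B$ and $H_\xi>\frac14\log B$.* Here $h_\xi$ is supported in $I_B$, where $\log s\le8\log B$. Thus $\sum_{s\ge T}H_\xi(s)/\log s>1/32$. By (8), the probability is at most $32C\sum_{s\ge T}\varepsilon^3(s)/\log s$.

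*(iv) $\rho_\xi\in I_B$, $H_\xi>1$, and $I_B$ is exceptional.* Here the sum of $H_\xi(s)$ over all exceptional blocks exceeds $1$. Apply Markov's inequality, integrating first in $\xi$. By (8), (11) and (12), the probability is at most
$$C\sum_{b\ge b_0}b^{1/2}\,\mathbf P(\kappa(v)\in I_b)\,\frac{60\log b}{b}\le60C\sup_{b\ge b_0}\frac{\log b}{\sqrt b}.$$

*(v) $\rho_\xi\in I_B$, $H_\xi\le\frac14\log B$, $\kappa(v)=\infty$, and $I_B$ is not exceptional.* The sequences $v$ and $v-h_\xi$ agree before $\tau_\xi$, so $\kappa(v-h_\xi)>\tau_\xi$. Together with (10), this gives $\kappa(v-h_\xi)\in I_B$.

Fix $\xi$. For $t\in I_b$, consider the $\mathcal F_t$-measurable event
$$G_t=\big\{\tau_\xi=t,\ \ \mathbf P(\kappa(v)\in I_b\mid\mathcal F_t)\le b^{-1/2}\big\}.$$
On $G_t$, freeze the noise before round $t$ and apply Lemma 4 to the remaining noise:
$$\mathbf P\big(\kappa(v-h_\xi)\in I_b,\ H_\xi\le\tfrac14\log b\ \big|\ \mathcal F_t\big)\le\sqrt{b^{1/4}\,b^{-1/2}}\le b_0^{-1/8}.$$
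The events $G_t$ are disjoint and their union contains (v). So (v) has probability at most $b_0^{-1/8}$.

By (11) and the hypothesis of case (b), the bounds for (ii)–(v) tend to zero as $b_0\to\infty$. They depend neither on $R$ nor on the frozen initial noise. For large $b_0$ the five probabilities sum to less than one, a contradiction. This proves (4).

On the event in (4), $e(t)$ does not tend to zero. The last assertion of the theorem follows by contraposition. ∎

## 5. Almost sure convergence rate analysis

**Proof of Theorem 2.** Like Zhang and Vasconcelos (2022), we treat the disagreement and the network average separately. Renumber the rounds so that the first is $t_0$. Then
$$\beta(t)=\varepsilon^2(t)/\log t,\qquad\alpha(t)=a\beta(t)\varepsilon(t).$$
Since $\varepsilon$ is nonincreasing, bounds of order $\varepsilon(t)$ carry over to the original numbering. Put
$$c=\min\Big\{p-\frac{n-k}n,\ \frac{n-k+1}n-p\Big\},\qquad C_1=\max\Big\{1,\frac{2\sqrt n}{\lambda_2}\Big\},$$
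and let $C_2=C_1+2$, $C_3=C_2+3$ and $\eta=\min\{1,\lambda_2/2,c/(2C_3)\}$.

Regularity gives $t\beta(t)\to\infty$. It also gives $\varepsilon(t+1)\ge(1-1/t)\varepsilon(t)$ and $\beta(t+1)\ge(1-3/t)\beta(t)$ for large $t$. We can thus choose $t_0\ge3$ so that, for all $t\ge t_0$,
$$\beta(t)\le\frac1{2d_{\max}},\qquad\phi(t+1)\ge(1-\eta\beta(t))\phi(t)\quad\text{for }\phi\in\{\varepsilon,\beta\}.\tag{13}$$
Lemma 5 now gives the two assertions about topicality.

In both versions, $m_i(t)=w_i(t)-\alpha(t)g_i(t)$ with $g_i(t)\in[-p,1-p]$. Moreover, $g_i(t)=1-p$ if $w_i(t)>z_i+\alpha(t)$, and $g_i(t)=-p$ if $w_i(t)<z_i-\alpha(t)$. With $V_i(t)=\sum_{j\in\mathcal N_i}v_{ij}(t)$, the recursion reads
$$w(t+1)=(I-\beta(t)L)\big(w(t)-\alpha(t)g(t)\big)+\beta(t)V(t).$$
Let a bar denote the average over agents, and let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Put $x(t)=\Pi w(t)$ and $\zeta(t)=\bar w(t)-\theta$. Then
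$$\zeta(t+1)=\zeta(t)-\alpha(t)\bar g(t)+\beta(t)\bar V(t),\tag{14}$$
where $\bar V(t)$ has variance $\bar\sigma^2=N\sigma^2/n^2$.

**Part 1: Noise and disagreement.** Write $x=x'+x''$, where $x'(t_0)=0$ and
$$x'(t+1)=(I-\beta(t)L)x'(t)+\beta(t)\Pi V(t).$$
The eigenvalues of $L$ are at most $2d_{\max}$, so $I-\beta(t)L$ has norm $1-\lambda_2\beta(t)$ on the range of $\Pi$. Hence
$$\mathbf E\|x'(t+1)\|^2\le(1-\lambda_2\beta(t))\,\mathbf E\|x'(t)\|^2+N\sigma^2\beta^2(t),\tag{15}$$
$$\|x''(t+1)\|\le(1-\lambda_2\beta(t))\,\|x''(t)\|+\sqrt n\,a\beta(t)\varepsilon(t).\tag{16}$$

Induction using (13) and (15) gives $\mathbf E\|x'(t)\|^2\le2N\sigma^2\beta(t)/\lambda_2$. Each coordinate of $x'(t)$ is therefore a centered Gaussian with variance $O(\varepsilon^2(t)/\log t)$. For a large constant $Q$,
$$\mathbf P\big(\|x'(t)\|>Q\varepsilon(t)\big)\le2nt^{-2}.$$

Next, fix $s\ge t_0$ and put $\nu=c\log s/(\bar\sigma^2\varepsilon(s))$. For $r\ge s$ we have $\nu\bar\sigma^2\beta(r)\le c\varepsilon(r)$. So, for either sign,
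$$\exp\Big(\nu\sum_{r=s}^{t-1}\big(\pm\beta(r)\bar V(r)-\tfrac c2\beta(r)\varepsilon(r)\big)\Big),\qquad t\ge s,$$
is a supermartingale. By the maximal inequality, for every $Q>0$ the sum in the exponent ever exceeds $Q\varepsilon(s)$ with probability at most $s^{-cQ/\bar\sigma^2}$. In particular, its supremum over $t$ is finite almost surely.

The Borel–Cantelli lemma now yields an almost surely finite random variable $Y$, depending on neither $a$ nor $z$, such that for all $t_0\le s\le t$,
$$\|x'(t)\|\le Y\varepsilon(t),\qquad\Big|\sum_{r=s}^{t-1}\beta(r)\bar V(r)\Big|\le Y\varepsilon(s)+\frac c2\sum_{r=s}^{t-1}\beta(r)\varepsilon(r).\tag{17}$$

Let
$$\Lambda=\max\big\{a,\ Y,\ \|z-\theta\mathbf 1\|/\varepsilon(t_0)\big\}.$$
Induction using (13) and (16) gives $\|x''(t)\|\le C_1\Lambda\varepsilon(t)$. Also $\alpha(t)\le\Lambda\varepsilon(t)$. Therefore
$$\|x(t)\|+\alpha(t)\le C_2\Lambda\varepsilon(t),\qquad e(t)\le|\zeta(t)|+C_2\Lambda\varepsilon(t).\tag{18}$$

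**Part 2: The average.** If $\zeta(t)>C_2\Lambda\varepsilon(t)$, then (18) gives $w_i(t)>\theta+\alpha(t)$ for every $i$. At least $n-k+1$ data are at most $\theta$, so $\bar g(t)\ge c$. In the same way, $\zeta(t)<-C_2\Lambda\varepsilon(t)$ implies $\bar g(t)\le-c$.

Suppose that $\zeta(t)>C_2\Lambda\varepsilon(t)$. Let $s<t$ be the last round with $\zeta(s)\le C_2\Lambda\varepsilon(s)$, which exists because $t_0$ qualifies. Sum (14) from $s$ to $t-1$, using $\bar g(s)\ge c-2$ in the first term, $\bar g(r)\ge c$ in the others, and (17) with $a\ge1$. This gives
$$\zeta(t)\le C_2\Lambda\varepsilon(s)+2\alpha(s)+Y\varepsilon(s)-\frac c2\sum_{r=s}^{t-1}\alpha(r)\le C_3\Lambda\varepsilon(t)+\sum_{r=s}^{t-1}\Delta(r),$$
where
$$\Delta(r)=C_3\Lambda\big(\varepsilon(r)-\varepsilon(r+1)\big)-\frac c2\alpha(r).$$
Negative deviations are symmetric. Hence, for every $t\ge t_0$,
$$|\zeta(t)|\le C_3\Lambda\varepsilon(t)+\max_{t_0\le s\le t}\ \sum_{r=s}^{t-1}\Delta(r),\tag{19}$$
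with the empty sum equal to zero.

For (a), note that eventually $\varepsilon(r)-\varepsilon(r+1)\le\varepsilon(r)/r=o(\alpha(r))$. So, almost surely, $\Delta(r)\le-c\alpha(r)/4$ for all large $r$. Since $\sum_r\alpha(r)=\infty$, the maximum in (19) is zero for all large $t$. Then (18) gives $e(t)=O(\varepsilon(t))$.

For (b), choose $a\ge\max\{1,\sqrt nD/\varepsilon(t_0)\}$ with $\mathbf P(Y>a)\le\delta$. On $\{Y\le a\}$ we have $\Lambda=a$, and (13) gives $\Delta(r)\le(C_3\eta-c/2)\alpha(r)\le0$ for every $r$. The maximum in (19) is then always zero, and (18) completes the proof. ∎

## 6. Examples

**The critical rate.** For $\varepsilon(t)=(t+1)^{-1/3}$, the step sizes (5) have orders
$$\alpha(t)\asymp\frac1{t\log t},\qquad\beta(t)\asymp\frac1{t^{2/3}\log t}.$$
They satisfy the summability conditions in Theorem 1 of Zhang and Vasconcelos (2022), and they give $e(t)=O(t^{-1/3})$ almost surely. No topical protocol attains $t^{-1/3}(\log t)^{-\lambda}$ for any $\lambda>0$, and no monotone protocol does so for any $\lambda>1/3$.

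**The published tuning.** The experiments of Lee et al. (2018) and Zhang and Vasconcelos (2022) use $\alpha(t)\asymp t^{-1}$ and $\beta(t)\asymp t^{-0.505}$. Consider the $\lfloor t^{0.99}\rfloor$ rounds starting at $t$. Over this window the drift in (14) totals $O(t^{-0.01})$, while the noise is Gaussian with standard deviation of order $t^{-0.01}$. The windows starting at powers of two are disjoint. By the second Borel–Cantelli lemma, the noise exceeds any fixed multiple of $t^{-0.01}$ in infinitely many of them. Since $e(t)\ge|\zeta(t)|-\alpha(t)$, on every dataset
$$\limsup_{t\to\infty}t^{0.01}e(t)=\infty\quad\text{a.s.}$$
Retuning thus raises the almost sure exponent from at most $0.01$ to $1/3$.

**Monotonicity cannot be dropped.** Ordinary signaling, hidden inside the error, attains $t^{-\gamma}$ for every $\gamma\in(0,1/2)$. In the epoch $[2^r,2^{r+1})$, each agent clips its datum to $[-2^r,2^r]$ and rounds it to a multiple of $2^{-r}$. The agents flood the table of rounded data on a fixed schedule, using at most $S_r=n^2(2r+2)$ one-bit broadcast slots.

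Let $c_i$ be the $k$-th largest entry of the table that agent $i$ decoded in the previous epoch, or zero if there is no such table. To send a bit, the agent repeats the pair $(c_i+2^{-\gamma r},\,c_i-2^{-\gamma r})$, or the reversed pair, $\ell_r=\lfloor2^{r-1}/S_r\rfloor$ times. It sends $c_i$ in spare rounds and in the finitely many epochs with $\ell_r=0$.

A receiver sums the differences within the pairs and takes the sign. It errs with probability at most $\exp(-\ell_r2^{-2\gamma r}/\sigma^2)$. These bounds are summable over all links, slots and epochs. So all tables are eventually correct, and $e(t)=O(t^{-\gamma})$ almost surely. The decoder subtracts one reception from another, which is not a monotone operation.

## 7. Conclusion

For agents that exchange their thresholds over Gaussian links and respond monotonically, the best almost sure exponent valid on all datasets is $1/3$. Among topical protocols a single series decides which regular rates are attainable, and the two-time-scale recursion, with one stored estimate per agent, attains all of them. A better exponent requires a positive failure probability, a nonmonotone update, or messages that differ from the estimates.

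Two questions remain open. For monotone protocols that are not topical, we do not know the status of rates with $\sum_t\varepsilon^3(t)=\infty$ and $\sum_t\varepsilon^3(t)/\log t<\infty$. Our lower bound also concerns almost sure envelopes, and it does not determine the best mean squared error.

## 8. Auxiliary Lemmas

The first lemma is a standard consequence of the discrete-time Girsanov formula. We include its proof.

**Lemma 4.** *Let $u(0),u(1),\dots$ be independent centered Gaussian vectors in $\mathbb R^N$ with covariance $\sigma^2I$. Let $h(s)$ be a real Borel function of $u(0),\dots,u(s-1)$, and put $H=N\sigma^{-2}\sum_sh^2(s)$. For every Borel set $S$ of sequences and every $\lambda\ge0$,*
$$\mathbf P(u-h\in S,\ H\le\lambda)\le\sqrt{\exp(\lambda)\,\mathbf P(u\in S)}.$$

**Proof.** Set $h$ to zero from the first index at which the running sum defining $H$ would exceed $\lambda$. The new $h(s)$ still depends only on the past, and nothing changes on $\{H\le\lambda\}$. We may therefore assume that $H\le\lambda$ always.

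The two processes
$$Z_t^\pm=\exp\Big(\sigma^{-2}\sum_{s<t}\big(\pm h(s)\mathbf 1^Tu(s)-\tfrac N2h^2(s)\big)\Big)$$
are martingales with second moments at most $\exp(\lambda)$. Their limits $Z^\pm$ have mean one and satisfy $Z^+Z^-=\exp(-H)$. Hence $\mathbf E[1/Z^+]\le\exp(\lambda)$.

Under the measure $Z^+d\mathbf P$, the conditional law of $u(s)$ given the past is Gaussian with mean $h(s)\mathbf 1$ and covariance $\sigma^2I$. So under this measure, $u-h$ has the law that $u$ has under $\mathbf P$. By the Cauchy–Schwarz inequality,
$$\mathbf P(u-h\in S)^2\le\mathbf E[1/Z^+]\ \mathbf E\big[Z^+\mathbf 1(u-h\in S)\big]\le\exp(\lambda)\,\mathbf P(u\in S).\qquad∎$$

**Lemma 5.** *Suppose that $\beta(t)\le1/d_{\max}$ for all $t$. Then the proximal version of Algorithm 1 is topical. If also $\alpha(t)=O(\varepsilon(t))$ and $\varepsilon(t+1)\ge(1-\beta(t))\varepsilon(t)$ for all large $t$, then Algorithm 1 is $\varepsilon$-topical.*

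**Proof.** Step (2) is a weighted average, and step (3) is a median with constant offsets. Their compositions are topical.

Feed both versions the same datum $z$ and the same receptions. Drop the agent index and mark the proximal version by primes. If $w\ge z$, then $m=w-(1-p)\alpha$, while
$$w'-(1-p)\alpha\le m'\le\max\{z,\ w'-(1-p)\alpha\}.$$
Hence $|m-m'|\le\max\{|w-w'|,\alpha\}$. The case $w<z$ is symmetric. Step (2) multiplies the difference by $1-|\mathcal N_i|\beta(t)\in[0,1-\beta(t)]$.

Let $d(t)$ be the supremum of $|m(t)-m'(t)|$ over all inputs. We have shown that $d(0)\le\alpha(0)$ and
$$d(t+1)\le\max\{(1-\beta(t))d(t),\ \alpha(t+1)\}.$$
Induction gives $d(t)=O(\varepsilon(t))$. ∎
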